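\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\unc}{\operatorname{unc}}

\title{Adaptive Group Testing on Unknown Networks:\\ Approaching the Entropy Bound for Hidden Acyclic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled tests can exploit the correlations created by a contagious disease, but existing guarantees typically require the communities, the contact graph, or the joint law of the infections to be known. We show that past data can replace this knowledge. We consider any infection that spreads along independently open edges of an acyclic network with $N$ nodes and depth $L$, in which only $n$ nodes can be tested. This class includes the stochastic block infection model and snapshots of discrete-time SIS epidemics on arbitrary time-varying graphs. For every fixed $\varepsilon>0$, we give an algorithm that sees only the infected sets of $n^{O(1/\varepsilon^2)}$ independent past outbreaks and runs in time $n^{O(1/\varepsilon^2)}$. It identifies the infected set $X$ of a new outbreak without error, using on average at most
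\[
H(X)+\varepsilon\mu\log N+O_\varepsilon(\mu\log L+\log N)
\]
tests, where $\mu=\EE|X|$. This is within a factor $1+O(\varepsilon)$ of the best strategy with full knowledge and unlimited computation whenever $N=n^{O(1)}$, $L=n^{o(1)}$, $\mu\to\infty$, and $H(X)=\Omega(\mu\log n)$. No condition is placed on the degrees or edge probabilities. We extend the result to symmetric test noise, with $H(X)$ divided by the channel capacity and $o(\mu+1)$ expected errors. We also treat SIR-type epidemics on networks with cycles, provided the expected cumulative number of cases is $O(\mu)$ and each individual makes $n^{o(1)}$ infectious contacts in expectation.
\end{abstract}

\section{Introduction}

When a disease is rare, a laboratory can screen a population with few tests by mixing samples, since one negative result clears an entire pool. This observation of Dorfman \cite{dorfman} is the basis of \emph{group testing}. Each test yields at most one bit, so the entropy $H(X)$ of the infected set is a lower bound on the average number of tests. For sparse i.i.d.\ infections, simple adaptive algorithms meet this bound to first order \cite{survey}.

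Contagion makes infections dependent and can lower the entropy considerably. Ahn, Chen, and \"Ozg\"ur \cite{aco} studied this effect in their \emph{stochastic block infection model} (SBIM), where random seeds transmit for one time step, mostly within their own communities. They gave an algorithm that takes the communities as input and is order-optimal in some regimes. They left open the cases of general graphs and of longer SIS- or SIR-type dynamics. For unknown communities, they proposed estimating the network and then clustering it.

These extensions share a difficulty: the variables that explain the correlations cannot be tested. After many time steps, two current cases may be linked only through people who have since recovered. Others may be linked through an unrecorded community or venue. Recovering such a network from infection records may be impossible, and even for a known network, posterior inference is intractable in general.

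In this paper, we show that neither task is needed. One polynomial-time algorithm, trained only on past infected sets, comes within $\varepsilon\log n$ tests per case of the entropy bound on every acyclic transmission network of polynomial size and subpolynomial depth, as the expected number of cases grows (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Unrolling time makes the network acyclic, so the result covers the one-step model of \cite{aco} on every graph and SIS epidemics over $n^{o(1)}$ steps on every graph. When the entropy per case is of order $\log n$, the leading constant is optimal up to $\varepsilon$.

The main step is a structural fact about such cascades (Theorem~\ref{thm:decomp}). Nearly all infected individuals can be divided into groups of constant size whose joint law is bounded by a product measure of small total weight. Consequently, a risk score that passes a simple check on every set of constant size is already nearly optimal, and such a score can be learned by multiplicative weights.

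\paragraph{Related Works}
Guarantees for correlated infections have been obtained for known communities \cite{aco,nikolopoulos}, for random graph models of spread \cite{arasli,edgefaulty}, and for other graph-based priors \cite{lau,lichai}. The most general results we know are those of Gonen, Langberg, and Sprintson \cite{gonen} for arbitrary set systems, and of Nikpey, Sarkar, and Saeedi Bidokhti \cite{hypergraph} for arbitrary priors. The latter use $O(H(X)+\mu)$ tests when the number of infections is concentrated. Both algorithms operate on the list of possible infected sets, which is in general exponentially long for the models considered here. We know of no earlier polynomial-time algorithm approaching $H(X)$ for general cascades with hidden nodes, even when the network is given.

Our cascades are also known as noisy-OR Bayesian networks. Parameter-learning algorithms are available for two-layer networks under structural assumptions \cite{halpern,arora}. Closer in spirit is the theorem of Sharan, Kakade, Liang, and Valiant \cite{sharan} that short windows of observations suffice to predict a hidden Markov model on average. Their proof uses a bound on the mutual information between past and future. A cascade has many simultaneously active hidden nodes and need not satisfy a comparable bound.

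We borrow several tools. Pooling by prior risk appears in \cite{liprior,kealy}, and we search within a pool using Gilbert--Moore codes \cite{gm}. Our risk score adapts the specialists framework of \cite{specialists}, and its training rule is the multiplicative weights method \cite{mw}. We use a weighted form of Talagrand's spread condition \cite{talagrand}. Lemma~\ref{lem:first}(b) is a tree-graph bound of the kind introduced in \cite{an}. Noisy binary search was applied to group testing in \cite{teo}.

\paragraph{Notation}
The population is $[n]=\{1,\dots,n\}$ with $n\ge2$. The infected set is $X\subseteq[n]$, and $\mu=\EE|X|$. Logarithms and entropies are in base two, and $\ln$ is the natural logarithm. The symmetric difference of two sets is written $A\triangle A'$.

\paragraph{Paper Organization}
Sections~\ref{sec:background}--\ref{sec:algs} present the background, the model, and the algorithm. Section~\ref{sec:bounds} contains the main bound. Section~\ref{sec:sir} treats SIR-type epidemics, Section~\ref{sec:noisy} treats noise, and Section~\ref{sec:conclusion} lists what remains open. The Appendix proves the decomposition theorem.

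\section{Background and Preliminary Results}\label{sec:background}

\subsection{The Group Testing Problem}
A test selects a pool of individuals and reports whether it intersects $X$. An adaptive algorithm chooses each pool after seeing the earlier results, and outputs an estimate $\hat X$ after a random number $T$ of tests. In the noiseless setting we require $\hat X=X$ always. Under \emph{symmetric noise}, each result is flipped independently with a known probability $\rho\in(0,\frac12)$. The capacity of this channel is $I(\rho)=1+\rho\log\rho+(1-\rho)\log(1-\rho)$.

Our algorithms receive \emph{past outbreaks}, meaning independent copies of $X$. Expectations include the randomness of these copies.

\subsection{Information-Theoretic Lower Bounds}
A random set $Z\subseteq[n]$ can be encoded by its elements followed by an end symbol. Hence
\begin{equation}\label{eq:setentropy}
H(Z)\le(\EE|Z|+1)\log(n+1).
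\end{equation}
The following standard bounds apply even to algorithms that know the law of $X$.

\begin{lemma}\label{lem:lb}
Every noiseless zero-error algorithm has $\EE[T]\ge H(X)$. Under symmetric noise, every algorithm with $\EE|X\triangle\hat X|\le D$ has
\[
\EE[T]\ge\frac{H(X)-(D+1)\log(n+1)}{I(\rho)}.
\]
\end{lemma}
\begin{proof}
Condition on the algorithm's own randomness and training data. Noiseless outcomes then form a prefix code for $X$. Each noisy test carries at most $I(\rho)$ bits about $X$ given the earlier outcomes, so $H(X)-H(X\mid\hat X)\le I(\rho)\,\EE[T]$, as in \cite[Sec.~VII]{aco}. Finally, $H(X\mid \hat X)\le H(X\triangle\hat X)$, and \eqref{eq:setentropy} applies.
\end{proof}

\subsection{Correlation Inequalities and Tree Cutting}
We use two facts about finitely many independently open edges. \emph{Harris's inequality} \cite{harris} says that conditioning on a decreasing event cannot raise the mean of an increasing function. The \emph{BK inequality} \cite{bk} says that increasing events $E_1,\dots,E_m$ are witnessed by pairwise disjoint sets of open edges with probability at most $\prod_i\PP(E_i)$. We also need a familiar way of cutting a tree.

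\begin{lemma}\label{lem:cut}
Mark some non-root nodes of a rooted tree, and let $k\ge1$ be an integer. There are edge-disjoint subtrees, each with at least $k$ and fewer than $2k$ marked nodes below its top node, that together account for all but fewer than $k$ marked nodes.
\end{lemma}
\begin{proof}
Take a lowest node with at least $k$ marked proper descendants. Each branch at this node contains at most $k$ marked nodes. Remove branches until at least $k$ marked nodes have been removed. These branches and their common top form one subtree. Repeat while possible.
\end{proof}

\section{Hidden Cascade Model}\label{sec:model}

\subsection{General Model}
A \emph{hidden cascade} of size $N$ and depth $L\ge2$ is a directed acyclic graph on $N$ nodes in which every path has at most $L$ nodes. The nodes consist of a source $r$, the $n$ individuals, and any number of hidden nodes. An outbreak is generated as follows.
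\begin{enumerate}
\item \textbf{Transmission:} Each edge is open independently, with its own arbitrary probability. Let $Y$ be the set of individuals reachable from $r$ along open edges.
\item \textbf{Detection:} The infected set $X$ is a random subset of $Y$. It may depend in any way on the edges and on further randomness.
\end{enumerate}
We write $\mu_Y=\EE|Y|$ and $\kappa=(\mu_Y+1)/(\mu+1)$. The basic case is $X=Y$, where $\kappa=1$. The second step allows for immunity, quarantine, or any other effect that only removes infections. Such effects will cost $O(\log\kappa)$ tests per case.

\subsection{Special Cases}
\emph{One-step models.} Create a hidden copy $v'$ of each individual $v$. Open $r\to v'$ with the seed probability, $v'\to v$ with probability one, and $u'\to v$ with the probability that a seed $u$ infects $v$. This gives the SBIM and the general graph model of \cite{aco}, with $N=2n+1$ and $L=3$.

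\emph{Hidden communities.} Create one hidden node for each household, workplace, or event, with an edge from $r$ and edges to its members. Communities may overlap arbitrarily.

\emph{SIS epidemics.} Create a node $(v,t)$ for each individual and each time $0\le t\le t_0$. The edge $r\to(v,t)$ represents importation, $(v,t)\to(v,t+1)$ represents failure to recover, and $(u,t)\to(v,t+1)$ represents transmission. All probabilities may vary with time and across people. Only the nodes at time $t_0$ can be tested. Here $N=n(t_0+1)+1$ and $L=t_0+2$.

\subsection{Practical Considerations}
The number of past outbreaks we use is polynomial but large, and our results concern what is possible in polynomial time. If a simulator of the epidemic is available, training costs only computation. If independent outbreaks are screened one after another, the algorithm can train on its own outputs (Remark~\ref{rem:online}). In the noiseless setting its output is correct even if the model is wrong.

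\section{Algorithms}\label{sec:algs}

\subsection{Risk Scores}
Fix an integer $K$, and let $\calE$ be the family of nonempty subsets of $[n]$ of size at most $K$. Thus $|\calE|\le n^K$. Given a probability distribution $\nu$ on $\calE$ and a set $A\subseteq[n]$, define for $v=1,\dots,n$ in turn
\[
b_v(e)=\nu(e)\prod_{u\in e,\;u<v}\frac{\one\{u\in A\}}{p_u},\qquad a_v=\sum_{e\ni v}b_v(e),
\]
and let the \emph{risk score} $p_v$ be the smallest power of two that is at least $\min\{1,\,1/n+a_v\}$. Then $1/n\le p_v\le1$, and $p_v$ depends on $A$ only through $A\cap[v-1]$. Informally, each set $e$ bets that all its members are infected, and $b_v(e)$ is its current capital. Suppressing the dependence on $\nu$, put
\[
\ell(A)=\sum_{v\in A}\log\frac1{p_v},\qquad g(e,A)=\prod_{v\in e}\frac{\one\{v\in A\}}{p_v}.
\]

\begin{lemma}\label{lem:capital}
For all $\nu$ and $A$, we have $\sum_e\nu(e)g(e,A)\le|A|+1$ and $\sum_{v\notin A}p_v\le2|A|+4$.
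\end{lemma}
\begin{proof}
The total capital starts at $1$ and ends at $\sum_e\nu(e)g(e,A)\ge0$. At $v\in A$ it changes by $a_v(1/p_v-1)$. This is at most $1$, because either $p_v=1$ or $p_v\ge a_v$. At $v\notin A$ it falls by $a_v$. This proves the first claim and gives $\sum_{v\notin A}a_v\le|A|+1$. The second claim follows from $p_v\le2(1/n+a_v)$.
\end{proof}

\subsection{Score-Guided Splitting}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Score-Guided Splitting} (input $\nu$; repeat until everyone is classified)
\begin{enumerate}
\item Start at the first unclassified individual. Compute successive scores from the statuses found so far, supposing each new individual to be healthy. Stop when these scores sum to at least $1$ or the population ends. Test the resulting block.
\item If the block is negative, classify its members as healthy.
\item Otherwise, find its first infected member $v$ by testing prefixes of the block according to a Gilbert--Moore tree for the normalized scores. Classify $v$ as infected and its predecessors in the block as healthy.
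\end{enumerate}}}
\medskip

\begin{lemma}\label{lem:tests}
Score-guided splitting recovers $X$ with at most $3|X|+5$ blocks and $T\le\ell(X)+6|X|+5$ tests.
\end{lemma}
\begin{proof}
Up to and including the first infected member of a block, the computed scores are those of $A=X$. By Lemma~\ref{lem:capital}, there are therefore at most $2|X|+5$ negative blocks. There are $|X|$ positive blocks.

For an ordered list of probabilities $\pi_i$, the Gilbert--Moore tree \cite{gm} locates item $i$ with at most $\log(1/\pi_i)+2$ comparisons. Each comparison is one prefix test. The scores in a block sum to less than $2$, so finding $v$ takes at most $\log(1/p_v)+4$ tests, including the test of the block.
\end{proof}

\subsection{Learning Algorithm}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Learning Algorithm of Order $K$}
\begin{enumerate}
\item Let $\nu$ be uniform on $\calE$. Draw $m$ uniformly from $\{0,\dots,n_0-1\}$, where $n_0=\lceil Kn^K\ln n\rceil$.
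\item For each of $m$ past outbreaks $A$, multiply every $\nu(e)$ by $1+g(e,A)/n^K$ and renormalize.
\item Run score-guided splitting with the final $\nu$ on the new outbreak.
\end{enumerate}}}
\medskip

Each $g(e,A)$ is an integer between $0$ and $n^K$. The algorithm therefore runs in time $n^{O(K)}$ with exact arithmetic.

\begin{lemma}\label{lem:calib}
For every law of $X$, the final distribution $\nu$ satisfies $\EE\,g(e,X)\le2\mu+4$ for all $e\in\calE$.
\end{lemma}
\begin{proof}
Run the update on $n_0$ outbreaks $A_1,\dots,A_{n_0}$. Let $\nu_j$ be the distribution before update $j$, and let $g_j(e)$ be $g(e,A_j)$ computed with $\nu_j$. By Lemma~\ref{lem:capital}, the $j$th normalizing factor is at most $1+(|A_j|+1)/n^K$. Since $\nu_1(e)\ge n^{-K}$ and $\nu_{n_0+1}(e)\le1$,
\[
\sum_j\ln\Big(1+\frac{g_j(e)}{n^K}\Big)\le K\ln n+\sum_j\frac{|A_j|+1}{n^K}.
\]
Using $\ln(1+x)\ge x/2$ on $[0,1]$, we get $\sum_jg_j(e)\le4n_0+2\sum_j|A_j|$. The pair $(\nu,X)$ has the law of $(\nu_j,A_j)$ for a uniformly random $j$. Take expectations and divide by $n_0$.
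\end{proof}

\begin{remark}\label{rem:online}
The proof also works for any larger $n_0$. Thus our upper bounds hold for the average cost per outbreak when at least $n_0$ independent outbreaks are screened in succession, with an update after each one and no initial data.
\end{remark}

\section{Bounds for the Hidden Cascade Model}\label{sec:bounds}

\begin{theorem}[Hidden Cascade Bound]\label{thm:main}
For every $\varepsilon\in(0,1)$ there are constants $K=O(1/\varepsilon^2)$ and $C=C(\varepsilon)$ with the following property. For every hidden cascade of size $N$ and depth $L$, the learning algorithm of order $K$ identifies $X$ without error, and
\[
H(X)\le\EE[T]\le H(X)+\varepsilon\mu\log N+C\big(\mu\log(\kappa L)+\log N\big).
\]
\end{theorem}

\subsection{Comparison with the Entropy}
Call a random family $\Pi\subseteq\calE$ \emph{spread with weight} $Q\ge1$ if there are numbers $w(e)\ge0$ such that
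\[
\sum_{e\in\calE}w(e)\le Q\qquad\text{and}\qquad\PP(\calF\subseteq\Pi)\le\prod_{e\in\calF}w(e)\quad\text{for all }\calF\subseteq\calE.
\]
For $Z\subseteq[n]$, let $\unc(Z)$ count the members of $Z$ that lie in no set $e\in\Pi$ with $e\subseteq Z$. The next lemma turns the guarantee of Lemma~\ref{lem:calib}, which concerns only small sets, into a bound involving the full entropy.

\begin{lemma}\label{lem:compare}
Let $\Pi$ be spread with weight $Q$ and independent of $\nu$. Let $Z$ be any random subset of $[n]$ on the same probability space such that $\EE\,g(e,Z)\le\alpha$ for all $e\in\calE$. Then
\[
\EE\,\ell(Z)\le H(Z)+\EE|\Pi|\cdot\log Q+\EE\unc(Z)\cdot\log n+2\alpha.
\]
\end{lemma}
\begin{proof}
For a fixed set $A$, define
\[
G(A)=\prod_{e\in\Pi}\Big(1+\frac{g(e,A)}Q\Big),\qquad\beta(A)=\sum_{e\in\calE}\frac{w(e)g(e,A)}Q.
\]
Expanding the product and using the spread condition gives $\EE[G(A)\mid\nu]\le\exp\beta(A)$. With $P(A)=\PP(Z=A)$, it follows that
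\[
\EE\big[P(Z)G(Z)\exp(-\beta(Z))\big]\le\sum_AP(A)\,\EE\big[G(A)\exp(-\beta(A))\big]\le1.
\]
By Jensen's inequality, $\EE\log G(Z)\le H(Z)+2\,\EE\beta(Z)\le H(Z)+2\alpha$.

Each $e\in\Pi$ contained in $Z$ contributes at least $\sum_{v\in e}\log(1/p_v)-\log Q$ to $\log G(Z)$. The other members of $\Pi$ contribute zero. Each uncovered member of $Z$ contributes at most $\log n$ to $\ell(Z)$. Hence $\ell(Z)\le\log G(Z)+|\Pi|\log Q+\unc(Z)\log n$.
\end{proof}

\subsection{Decomposition of a Cascade}

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $J\ge2$ be an integer and $K=2J^2$. For every hidden cascade there is a random family $\Pi$ of disjoint subsets of $X$, each of size at least $J^2$ and less than $2J^2$, such that
\[
\EE\unc(X)\le\frac{3(\mu+1)}J+J^2+1
\]
and $\Pi$ is spread with a weight $Q$ satisfying
\[
\log Q=O\big(J\log N+J^2\log\kappa+J^3\log(JL\log N)\big).
\]
The implied constant is absolute.
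\end{theorem}

The proof is in Appendix~\ref{app:decomp}. To see the difficulty, cut a transmission tree into subtrees with about $J^2$ cases each. The BK inequality shows that the resulting family is spread. However, the top of a subtree may reach polynomially many individuals, most of whom the tree reaches by other routes. The weight obtained in this way can be $n^{\Omega(J^2)}$, which is useless. We reduce the exponent to $O(J)$ by confining each subtree to a small part of the network. That part is specified by naming only $J$ nodes and deleting the nodes visited by independent simulations started from them.

\subsection{Algorithm Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lb}. For the upper bound, apply Theorem~\ref{thm:decomp} to the new outbreak. The family $\Pi$ is independent of $\nu$, and $\EE|\Pi|\le\mu/J^2$. Lemmas~\ref{lem:tests}, \ref{lem:calib}, and \ref{lem:compare} give
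\[
\EE[T]\le H(X)+O\Big(\frac{\mu\log N}J+\mu\log\kappa+\mu J\log(JL\log N)+J^2\log N\Big).
\]
Now $J\log\log N\le(\log N)/J+O_J(1)$. Take $J$ to be a sufficiently large constant multiple of $1/\varepsilon$.
\end{proof}

\subsection{Discussion}
Choosing $\varepsilon$ sufficiently small in Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:main}
Consider hidden cascades with $N=n^{O(1)}$, $\kappa L=n^{o(1)}$, and $\mu\to\infty$. For every fixed $\varepsilon>0$, polynomial time and polynomially many past outbreaks suffice to achieve $\EE[T]\le H(X)+\varepsilon\mu\log n$ for large $n$. If also $H(X)=\Omega(\mu\log n)$, they suffice to achieve $\EE[T]\le(1+\varepsilon)H(X)$.
\end{corollary}

The entropy condition is a form of sparsity. Suppose that the individuals are independent given the hidden nodes, and that a constant fraction of $\mu$ comes from conditional infection probabilities below $n^{-\gamma}$ for a fixed $\gamma>0$. Then the conditional entropy alone is $\Omega(\mu\log n)$.

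For example, take the disjoint cliques model of \cite{aco} with communities of size $n^a$, transmission probability $n^{-b}$, and seed probability $n^{-a-d}$, where $0<b<a$ and $0<d<1-a$. The seeds have entropy $o(\mu)$, and conditioning on them gives $H(X)=(b+o(1))\mu\log n$. The sum of the marginal entropies is $(b+d+o(1))\mu\log n$. The bound for the community-aware algorithm of \cite{aco} is $(a+o(1))\mu\log n$. Our algorithm uses at most $(b+\varepsilon)\mu\log n$ tests without being given the communities.

\begin{remark}
Theorem~\ref{thm:main} also yields an entropy estimator. Since $T=O(n\log n)$, averaging $T$ over polynomially many independent runs estimates $\EE[T]$ to within $1$ with high probability. Under the size and depth assumptions of Corollary~\ref{cor:main}, with $\mu\to\infty$, this approximates $H(X)$ from samples to within $\varepsilon\mu\log n$ in polynomial time.
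\end{remark}

\section{Bounds for SIR-Type Epidemics}\label{sec:sir}

Immunity can make $\kappa$ large, so we give a separate bound for the same algorithm. Consider any directed contact network on $[n]$, with cycles allowed. Individuals are seeds independently, with arbitrary probabilities. Edges are open independently of each other and of the seeds, with probabilities satisfying $\sum_vq_{uv}\le R$ for every $u$. Let $Y$ be any random set that contains all seeds and whose members are all reachable from seeds by open paths inside $Y$. Let $X$ be any random subset of $Y$.

Here $Y$ represents everyone infected so far and $X$ the currently detectable cases. An open edge represents a contact that would transmit during a maximal infectious period. Early recovery, incubation, quarantine, and the observation time then only restrict which open paths are used.

\begin{theorem}[SIR Bound]\label{thm:sir}
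For every $\varepsilon\in(0,1)$, the learning algorithm of a suitable order $K=O(1/\varepsilon^2)$ satisfies, in this model,
\[
\EE[T]\le H(X)+\varepsilon\mu_Y\log n+C(\varepsilon)\big(\mu_Y\log(2+R)+\log n\big).
\]
In particular, the conclusions of Corollary~\ref{cor:main} hold when $\mu_Y=O(\mu)$, $R=n^{o(1)}$, and $\mu\to\infty$.
\end{theorem}
\begin{proof}
Let $K=2k$. The seed probabilities sum to at most $\mu_Y$. We can therefore divide $[n]$ into at most $1+\mu_Y/k^2$ nonempty bins, each of total seed probability at most $2k^2$. Give each bin a new apex node, whose edge to a member is open exactly when that member is a seed.

Choose an open forest that spans $Y$ and is rooted at the apexes. Apply Lemma~\ref{lem:cut} to each tree, with all of $Y$ marked. For each resulting subtree, put its non-top nodes in $X$ into one set, and let $\Pi$ consist of the nonempty sets obtained. Then $\EE|\Pi|\le\mu_Y/k$ and $\EE\unc(X)\le k+\mu_Y/k$.

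Let $w(e)$ be the probability that $e$ lies among the non-top nodes of some open directed tree with fewer than $2k$ edges. By the BK inequality, these numbers satisfy the product bound in the spread condition. Put $R'=\max\{R,2k^2\}$. A tree with $j$ edges has at most $2n$ possible tops and $4^j$ possible ordered shapes. For each top and shape, the expected number of open copies is at most $(R')^j$, and each copy accounts for at most $2^j$ sets $e$. Hence $\sum_ew(e)\le4nk(8R')^{2k}$. Apply Lemmas~\ref{lem:tests}--\ref{lem:compare} with $k\ge2/\varepsilon$.
\end{proof}

\section{Noisy Setting}\label{sec:noisy}

We use the following guarantee for noisy binary search, which goes back to \cite{bz} and follows from the main theorem of \cite{gp}. For every $\rho\in(0,\frac12)$ and $\gamma>0$, and all large $b$, any target among $2^b$ ordered cells can be located with at most $(1+\gamma)b/I(\rho)$ noisy comparisons. The error probability is $2^{-\Omega(b)}$ and the time is polynomial in $2^b$.

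\begin{theorem}[Noisy Bound]\label{thm:noisy}
Fix $\rho\in(0,\frac12)$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$ and a polynomial-time algorithm, using polynomially many past outbreaks, such that for large $n$ and every hidden cascade,
\[
\EE|X\triangle\hat X|\le n^{-c}(\mu+1),\qquad
\EE[T]\le\frac{H(X)}{I(\rho)}+\varepsilon\mu\log N+C\big(\mu\log(\kappa L)+\log N\big).
\]
\end{theorem}

Under all the assumptions of Corollary~\ref{cor:main}, Lemma~\ref{lem:lb} shows that the leading term is optimal among algorithms making $o(\mu)$ expected errors.

\begin{proof}
Fix a small $\gamma>0$, and put $b=\lceil\gamma\log n\rceil$ and $h=\lceil1/\gamma\rceil$. Implied constants in $O(\cdot)$ depend only on $\rho$, and $n$ is large in terms of $\gamma$ and $K$.

\emph{Processing a block.} Test the block by a majority of $2b+1$ repetitions. If the result is positive, represent its members by consecutive intervals of lengths $p_v$ inside $[0,2)$. The target is the midpoint of the first infected member's interval, so a comparison with the target is a prefix test. Divide $[0,2)$ into $2^b$ equal cells and locate the target's cell by noisy search. Repeat inside that cell until it contains at most one midpoint. Output the corresponding member, or an arbitrary member of the block if there is none.

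Each midpoint is more than $p_v/2$ from the others, where $p_v$ is its interval's length. A correct search for $v$ thus takes at most $(\log(1/p_v)+2)/b+1$ rounds, and every search takes at most $(\log n+2)/b+1$ rounds. A correctly processed block costs $O(b)$ tests, plus $(1+\gamma)\log(1/p_v)/I(\rho)$ if it yields $v$. Every block costs $O(\log n)$ tests. For some $c\in(0,\frac12)$, each block is processed incorrectly with probability at most $n^{-2c}$, given the past.

\emph{Checking.} Process blocks in batches of $h$, with a possibly shorter last batch. After each batch, pool everyone it classified as healthy. Test this pool by a majority of $O(\log n)$ repetitions, with error probability at most $n^{-2}$. If the result is positive, discard the batch and repeat it.

Call an attempt \emph{faulty} if a block or the check is processed incorrectly. This has conditional probability at most $\delta=hn^{-2c}+n^{-2}$. Let $V$ and $V'$ count all attempts and faulty attempts. Then $\EE V'\le\delta\,\EE V<\infty$, since each attempt that is not faulty classifies at least one individual.

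The retained blocks are exactly those of the noiseless algorithm on $\hat X$, and $|\hat X\setminus X|\le hV'$. Every discarded attempt is faulty. By Lemma~\ref{lem:tests},
\[
V\le V'+\frac{3|\hat X|+5}h+1\le4V'+\frac{3|X|+5}h+1,
\]
so $\EE V=O(\gamma\mu+1)$. A case is missed only when a check errs. Consequently,
\[
D:=\EE|X\triangle\hat X|\le(h\delta+n^{-1})\,\EE V\le n^{-c}(\mu+1).
\]
Adding the costs of the attempts gives
\[
\EE[T]\le\frac{1+\gamma}{I(\rho)}\,\EE\,\ell(\hat X)+O\big((\gamma\mu+1)\log n\big).
\]

\emph{Training.} Run or simulate this noisy procedure on each past outbreak with the current $\nu$, and update $\nu$ using its output. The proof of Lemma~\ref{lem:calib} gives $\EE\,g(e,\hat X)\le2(\mu+D)+4$. Apply Lemma~\ref{lem:compare} with $Z=\hat X$ and with the family $\Pi$ of the true outbreak. By \eqref{eq:setentropy} and the disjointness of the members of $\Pi$,
\[
H(\hat X)\le H(X)+(D+1)\log(n+1),\qquad\unc(\hat X)\le\unc(X)+K|X\triangle\hat X|.
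\]
Also, $\gamma\,\EE\,\ell(\hat X)\le\gamma(\mu+D)\log n$. The calculation in the proof of Theorem~\ref{thm:main} now gives the result when $\gamma$ and $1/J$ are sufficiently small.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For acyclic cascades of polynomial size and subpolynomial depth with a growing number of cases, past infected sets suffice to approach the entropy bound in polynomial time, up to $\varepsilon\log n$ tests per case. The network never has to be recovered.

Several questions remain. When $H(X)=o(\mu\log n)$, our additive bound does not give a constant-factor approximation. We do not know whether the exponent of the running time must depend on $\varepsilon$. Our SIR bound loses its force when the cumulative outbreak is much larger than the set of current cases. Finally, our noisy result concerns approximate recovery only.

\appendix

\subsection{Percolation Lemmas}

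Fix an acyclic network of depth $L$. The \emph{height} of a node is the number of nodes on a longest path ending there. Heights lie in $\{1,\dots,L\}$ and increase along edges.

For a node $x$ and a node set $W$, let $R_W(x)$ be the set of nodes reachable from $x$ by an open path whose nodes after $x$ lie in $W$. In particular, $x\in R_W(x)$. For a node set $S$, put
\[
\tau_W(S,u)=\PP\Big(u\in\bigcup_{x\in S}R_W(x)\Big),\qquad f_W(S)=\sum_{v\in[n]}\tau_W(S,v).
\]
We write $x$ for $\{x\}$. These are deterministic functions. Evaluating them at a random $S$ or $W$ therefore refers to a fresh, independent sample of the edges.

\begin{lemma}\label{lem:restart}
$\EE\,\tau_W(R_W(x),u)\le L\,\tau_W(x,u)$.
\end{lemma}
\begin{proof}
Let $S_h$ be the part of $R_W(x)$ at height $h$. It is determined by edges leaving heights below $h$, whereas paths starting in $S_h$ use only other edges. Hence $\EE\,\tau_W(S_h,u)\le\tau_W(x,u)$. Sum over $h$.
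\end{proof}

\begin{lemma}\label{lem:first}
\emph{(a)} Let $S$ be a node set, with a set $W_d\subseteq W$ for each $d\in S$. Suppose that $\sum_{d\in S}\tau_{W_d}(d,u)\le\Lambda$ for every node $u$. Then, for every node $v$,
\[
\sum_{d\in S}\tau_{W_d}(d,v)\le\Lambda L\,\tau_W(S,v).
\]
\emph{(b)} Suppose that every node reaches at most $M$ individuals in expectation. Then, for every node $x$ and $j\ge1$,
\[
\sum_{e\subseteq[n],\,|e|=j}\PP(x\text{ reaches every member of }e)\le(ML)^j.
\]
\end{lemma}
\begin{proof}
Given an ordered list of subgraphs, let $A_\pi$ be the event that $\pi$ is the first one whose edges are all open. Conditioning on $A_\pi$ imposes a decreasing event on the edges outside $\pi$. By Harris's inequality, it does not raise the mean of an increasing function of those edges.

(a) Let $Z$ count the $d\in S$ with $v\in R_{W_d}(d)$. Fix $d$ and list its allowed paths to $v$. If $d'$ also reaches $v$, then the part of its path up to the first node of $\pi$ uses no edge of $\pi$. Thus
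\[
\EE[Z\mid A_\pi]\le\sum_{u\in\pi}\sum_{d'\in S}\tau_{W_{d'}}(d',u)\le\Lambda L.
\]
By Jensen's inequality,
\[
\tau_W(S,v)\ge\PP(Z>0)=\sum_d\sum_\pi\PP(A_\pi)\,\EE[1/Z\mid A_\pi]\ge\frac{\EE Z}{\Lambda L}.
\]

(b) Now let $Z$ count the individuals reached from $x$. Fix individuals $v_1,\dots,v_i$ and list all unions of paths from $x$ to each of them. Each union $\pi$ has at most $iL$ nodes. A path from $x$ uses no edge of $\pi$ after its last node in $\pi$, so $\EE[Z\mid A_\pi]\le iLM$. Summing over $\pi$ and $v_1,\dots,v_i$ gives $\EE Z^{i+1}\le iLM\,\EE Z^i$. The sum in the statement is $\EE\binom Zj\le\EE Z^j/j!\le(ML)^j$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Let $\Gamma$ be the union of $s$ independent copies of $R_W(x)$. For a node $u$, put $\lambda(u)=\sum_{d\in\Gamma}\tau_{W\setminus\Gamma}(d,u)$. Then $\lambda(u)=1$ if $u\in\Gamma$. Moreover, for every $t>0$,
\[
\EE\lambda(u)\le sL\,\tau_W(x,u),\qquad\PP\big(u\notin\Gamma,\ \lambda(u)>Lt\big)\le L\exp(-t).
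\]
\end{lemma}
\begin{proof}
If $u\in\Gamma$, only the term $d=u$ is nonzero.

Fix a height $h$, and reveal in every copy the edges leaving lower heights. Process one at a time all pairs consisting of a copy and a node $d$ of height $h$ reached in that copy. At such a step, explore everything reachable from $d$ in that copy through nodes of $W$ not yet explored in that copy. The edges examined are fresh, and all previously explored nodes lie in $\Gamma$. The conditional probability $a$ that the step finds $u$ is therefore at least $\tau_{W\setminus\Gamma}(d,u)$. Hence the contribution of height $h$ to $\lambda(u)$ is at most the sum $\sum a$ over these steps.

Each copy finds $u$ at most once, and only if it contains $u$. So $\EE\sum a\le s\,\tau_W(x,u)$. Also, since $(1-a)\exp(a)\le1$, the process $\one\{u\text{ not yet found}\}\exp(\sum a)$ is a supermartingale. Thus $\PP(u\notin\Gamma,\ \sum a>t)\le\exp(-t)$. Sum both bounds over $h$.
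\end{proof}

\subsection{Proof of Theorem~\ref{thm:decomp}}\label{app:decomp}

We may assume that individuals have no outgoing edges and that all out-degrees are at most two. To arrange this, represent each individual by a new sink attached by an always-open edge. Then route the outgoing edges of each node through a balanced binary tree of always-open edges. The size becomes $O(N^2)$ and the depth $O(L\log N)$, which does not affect the statement. From now on, $N$ and $L$ refer to this network. Set
\begin{gather*}
k=J^2,\qquad t=\lceil c_0J\log N\rceil,\qquad B=\lceil J^3L\kappa N^{1/J}\rceil,\qquad m_i=B^{J+1-i},\\
s=4tL^2B,\qquad\Delta=(6L^5t^2)^J,\qquad M=2J^4s^2L^2\Delta\kappa.
\end{gather*}
Thus $m_0>n$, $m_J=B$, and $m_{J+1}=1$. We will define three exceptional events, each of probability at most $N^{O(J)}2^{-t}$. Choose the absolute constant $c_0$ so that their union $\calB$ has probability at most $N^{-2}$.

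\medskip\noindent\emph{Step 1: A search tree.}
Explore the open edges from $r$ by depth-first search, revealing each edge only when the search is about to use it. When a node $y$ is discovered, let $U$ be the set of undiscovered nodes, and define $\varphi(y)=f_U(y)$. This is the conditional expected number of individuals in the search subtree of $y$. Each individual lies in at most $L$ such subtrees, so
\begin{equation}\label{eq:phi}
\EE\sum_y\varphi(y)\le L\mu_Y.
\end{equation}

Fix $0\le i\le J$ and a node $z$. Call a descendant $y$ of $z$, possibly $z$ itself, \emph{counted} if $\varphi(y)\ge m_{i+1}$ and $\varphi<m_i$ at every node of the tree path from $z$ to $y$.

Condition on the history when a counted node $y$ is discovered. Every individual discovered later below $z$ is found through an unexamined edge of some node $y'$ on this path. The undiscovered set has only shrunk since $y'$ was discovered, so $y'$ contributes at most $\varphi(y')<m_i$ such individuals in expectation. In total we expect at most $Lm_i$ of them. As in \eqref{eq:phi}, the expected sum of $\varphi$ over descendants of $z$ discovered later is then at most $L^2m_i$. So the expected number of further counted nodes is at most $L^2B$.

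By Markov's inequality, $2L^2B$ further counted nodes appear with conditional probability at most $\frac12$. Iterating, the total exceeds $2tL^2B=s/2$ with probability at most $2^{-t}$. The first exceptional event is that this happens for some $i$ and $z$.

\medskip\noindent\emph{Step 2: Auxiliary simulations.}
A \emph{context} is a sequence of length at most $J$ whose entries are nodes or the symbol $*$. There are at most $2(N+1)^J$ contexts. For the empty context, let $W(\emptyset)$ contain all nodes and let $\Gamma(\emptyset)=\{r\}$. Recursively, let $\Gamma(c,x)$ be the union of $s$ independent copies of $R_{W(c)}(x)$, and put
\[
W(c,x)=W(c)\setminus\Gamma(c,x),\qquad W(c,*)=W(c).
\]
All these simulations use fresh randomness, independent of the outbreak.

For every context $(c,x)$ and node $u$, we have
\begin{align}
\sum_{d\in\Gamma(c,x)}\tau_{W(c,x)}(d,u)&\le Lt,\label{eq:load}\\
u\notin\Gamma(c,x)\ \Longrightarrow\ \tau_{W(c)}(x,u)&\le t/s,\label{eq:rare}
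\end{align}
outside a second exceptional event. Indeed, \eqref{eq:load} fails with probability at most $L\exp(-t)$ by Lemma~\ref{lem:shadow}. A node reached with probability above $t/s$ is missed by all $s$ copies with probability at most $\exp(-t)$.

\medskip\noindent\emph{Step 3: Fragments.}
For each level $i=0,\dots,J$, we partition the nodes of the search tree into rooted subtrees called \emph{fragments}. A level-$i$ fragment $F$ has a context $c$ of length $i$. We write $W_F=W(c)$ and maintain the property that
\begin{equation}\label{eq:invariant}
\text{every non-root node $y$ of $F$ satisfies $y\in W_F$ and $\varphi(y)<m_i$.}
\end{equation}
At level $0$, the whole tree is one fragment with the empty context. For $i<J$, refine each level-$i$ fragment $F$ as follows.
\begin{enumerate}
\item Call its non-root nodes with $\varphi\ge m_{i+1}$ \emph{leaders}, and delete the tree edge into each leader.
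\item Give the component of the old root the context $(c,*)$.
\item In the component of each leader $x$, also delete the edge into every node of $\Gamma(c,x)$. Give the resulting components the context $(c,x)$.
\end{enumerate}
This preserves \eqref{eq:invariant}. The fragments with context $(c,x)$ have their roots in $\Gamma(c,x)$.

A root has at most two children. By Step~1, outside $\calB$, each fragment therefore has at most $s$ leaders. Individuals have $\varphi=1=m_{J+1}$, so each level-$J$ fragment likewise contains at most $s$ individuals.

Let $\Phi_i=\sum_Ff_{W_F}(\text{root of }F)$, summed over the level-$i$ fragments. Given the simulations, the history at the discovery of a node $d$ determines whether $d$ is a root or a leader, and determines its contexts. If $d$ is the root of $F$, then $F\subseteq R_{W_F\cap U}(d)$, and the latter set depends only on unexamined edges. Its conditional law is dominated by that of $R_{W_F}(d)$. Lemma~\ref{lem:restart} gives
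\begin{equation}\label{eq:restart}
\EE\sum_{F\text{ at level }i}f_{W_F}(F)\le L\,\EE\Phi_i.
\end{equation}

\medskip\noindent\emph{Step 4: The growth of $\Phi_i$.}
We claim that
\begin{equation}\label{eq:Phi}
\EE\Phi_i\le\Delta(\mu_Y+1),\qquad0\le i\le J.
\end{equation}
The essential point is that $\Delta$ does not involve $B$, although a fragment may have $B$ or more leaders.

Fix $i<J$. For a level-$i$ fragment $F$, let $S_F$ be the set of new roots created by refining it. For $d\in S_F$, let $W_d\subseteq W_F$ be the node set attached to the context of its new fragment. We first show that, outside $\calB$,
\begin{equation}\label{eq:totalload}
\sum_{d\in S_F}\tau_{W_d}(d,u)\le4L^3t^2\quad\text{for all $F$ and $u$.}
\end{equation}

Condition on simulations satisfying \eqref{eq:load} and \eqref{eq:rare}. Number the leaders of all level-$i$ fragments $x_1,x_2,\dots$ in order of discovery. Let $c_j$ be the context of the fragment containing $x_j$, and write $\Gamma_j=\Gamma(c_j,x_j)$.

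Generate the search from independent edge configurations $\omega_0,\omega_1,\dots$. Read the edges leaving a node from $\omega_j$ if the node is in the component of $x_j$ after operation~1 of the refinement, and from $\omega_0$ if it is in no leader's component. This choice is known when the node is discovered, and each edge is read at most once, so the law of the search is unchanged. Moreover, $x_j$, $c_j$, and the root of the fragment containing $x_j$ are determined by $\omega_0,\dots,\omega_{j-1}$.

Let $R_j$ be the set $R_{W(c_j)}(x_j)$ computed in $\omega_j$. It contains the component of $x_j$. Define
\[
\lambda_j(u)=\one\{u\notin\Gamma_j\}\sum_{d\in R_j\cap\Gamma_j}\tau_{W(c_j,x_j)}(d,u).
\]
By \eqref{eq:load}, $\lambda_j(u)\le Lt$. Lemma~\ref{lem:first}(a) with $\Lambda=Lt$, followed by Lemma~\ref{lem:restart} and \eqref{eq:rare}, gives
\[
\EE[\lambda_j(u)\mid\omega_0,\dots,\omega_{j-1}]\le\one\{u\notin\Gamma_j\}\,L^3t\,\tau_{W(c_j)}(x_j,u)\le\frac{L^3t^2}s.
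\]

Fix nodes $z$ and $u$. Put $\xi_j=\lambda_j(u)/(Lt)$ if $x_j$ exists and is among the first $s$ leaders of a fragment rooted at $z$, and $\xi_j=0$ otherwise. These variables lie in $[0,1]$, and their conditional means $\bar\xi_j$ sum to at most $L^2t$. Since $\exp(x)\le1+2x$ on $[0,1]$, the process $\exp\sum_j(\xi_j-2\bar\xi_j)$ is a supermartingale. Thus $\sum_j\xi_j\le2L^2t+t\le3L^2t$ except with probability $\exp(-t)$. The third exceptional event is that this fails for some $i$, $z$, and $u$.

Outside $\calB$, the leaders of $F$ with $u\notin\Gamma_j$ therefore contribute at most $3L^3t^2$ to \eqref{eq:totalload}. For leaders with $u\in\Gamma_j$, only a root $d=u$ can contribute. The roots are distinct, so these leaders contribute at most $1$ in total. This proves \eqref{eq:totalload}.

Apply Lemma~\ref{lem:first}(a) to each $S_F$ and add the term for the old root. Outside $\calB$, we obtain $\Phi_{i+1}\le5L^4t^2\sum_Ff_{W_F}(F)$. Always $\Phi_{i+1}\le N^2$. By \eqref{eq:restart},
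\[
\EE\Phi_{i+1}\le5L^5t^2\,\EE\Phi_i+1.
\]
Since $\Phi_0=\mu_Y$, this proves \eqref{eq:Phi}.

We also need a bound on
\[
\Psi=\sum_{x}\ \sum_{d\in\Gamma(c,x)}f_{W(c,x)}(d),
\]
where $x$ ranges over the leaders at all levels and $c$ is the context of the fragment containing $x$. The level-$i$ fragments and their leaders depend only on the outbreak and the simulations for contexts of length at most $i$. Conditioning on these and using Lemma~\ref{lem:shadow} gives $\EE\Psi\le sL\,\EE\sum_xf_{W(c)}(x)$.

A node is a leader at most once, since a leader in a level-$i$ fragment has $m_{i+1}\le\varphi<m_i$. So this last sum is always at most $N^2$. Outside $\calB$, the leaders of $F$ contribute at most $s\,f_{W_F}(F)$ to it. By \eqref{eq:restart} and \eqref{eq:Phi},
\begin{equation}\label{eq:Psi}
\EE\Psi\le2Js^2L^2\Delta(\mu_Y+1).
\end{equation}

\medskip\noindent\emph{Step 5: The family $\Pi$.}
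Consider a context $c$ that is empty or ends in a node. Call a node $u$ \emph{light} for $c$ if $f_{W(c)}(u)\le M$. Greedily divide the light nodes of $\Gamma(c)$ into bins, so that the sum of $f_{W(c)}$ is at most $2M$ in each bin and at least $M$ in all but one.

For each bin, form a \emph{bin graph}. It has a new apex with always-open edges to the nodes of the bin. It also has every original edge that starts in the bin or at a light node of $W(c)$, and ends at a light node of $W(c)$. Its depth is at most $L+1$, and each of its nodes reaches at most $2M$ individuals in expectation. The bin graphs depend only on the simulations.

Discard every level-$J$ fragment $F$ with $f_{W_F}(F)>M$. For a remaining fragment, remove the trailing $*$ symbols from its context to obtain $c$. Then $W_F=W(c)$, its root lies in $\Gamma(c)$, and all its nodes are light for $c$. Attach it to the apex of the bin containing its root.

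The fragments attached to one apex form an open tree in that bin graph. Apply Lemma~\ref{lem:cut} to this tree, with the members of $X$ marked. Let $\Pi$ consist of the resulting sets of marked nodes, over all bins. These sets are disjoint and have sizes in $[k,2k)$.

Cases are left uncovered in two ways. First, by \eqref{eq:restart} and \eqref{eq:Phi}, the expected number of discarded fragments is at most $L\Delta(\mu_Y+1)/M$. Outside $\calB$, each contains at most $s$ individuals. The expected number of cases lost in this way is at most
\[
\frac{sL\Delta(\mu_Y+1)}M+1\le\frac{\mu+1}J+1.
\]
Second, each bin in use loses fewer than $k$ cases. The number of such bins is at most $1+\Psi/M$ plus the number of leaders. Every leader has $\varphi\ge B$, so by \eqref{eq:phi} and \eqref{eq:Psi} the expected loss is at most
\[
k\Big(1+\frac{\EE\Psi}M+\frac{L\mu_Y}B\Big)\le k+\frac{2(\mu+1)}J.
\]
Together these give the stated bound on $\EE\unc(X)$. Fix an outcome of the simulations for which the conditional expectation obeys the same bound. This does not change the law of the outbreak, and the bin graphs are now deterministic.

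\medskip\noindent\emph{Step 6: The spread condition.}
For $k\le|e|<2k$, let $E_e$ be the event that some node of some bin graph reaches every member of $e$ within that graph. Put $w(e)=\PP(E_e)$, and put $w(e)=0$ for other sizes. Each $E_e$ is increasing in the original edges.

The members of $\Pi$ come from edge-disjoint subtrees, so their events are witnessed by disjoint sets of open edges. The BK inequality gives $\PP(\calF\subseteq\Pi)\le\prod_{e\in\calF}w(e)$ for every $\calF$.

There are at most $2(N+1)^{J+1}$ bin graphs, each with at most $N+1$ nodes. By Lemma~\ref{lem:first}(b),
\[
\sum_ew(e)\le Q:=2k(N+1)^{J+2}(4ML)^{2k}.
\]
Finally, $\log M=O\big((\log N)/J+\log\kappa+J\log(JL\log N)\big)$ and $k=J^2$. This gives the stated bound on $\log Q$. \hfill$\square$

\end{document}
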